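\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Comp}{\mathscr C}
\newcommand{\FI}{\mathsf{FI}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\D}{\mathrm d}
\newcommand{\op}{\mathrm{op}}
\newcommand{\mmid}{\,\Vert\,}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Short proofs of the Fisher information\\ lower bounds for sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chewi, Gerber, Lee, and Lu (2023) showed that sampling from a log-smooth density on
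$\R^d$ to within relative Fisher information $\eps^2$ takes polynomially many queries
in $1/\eps$. We give a short, elementary proof. We repeat their hidden bump
periodically, after which the analysis reduces to integrating a gradient along the rays
of a cube. The argument covers all dimensions at once, and for every $d\ge2$ it raises
the exponent of $1/\eps$ from $2d/(d+2)$ to $2$. We also give a self-contained proof of
their lower bound for large Fisher information.
\end{abstract}

\noindent\textbf{Keywords:} Fisher information, non-log-concave sampling, periodic
potential, query complexity, sampling lower bound

\section{Introduction}

Why is it expensive to sample from a smooth density $\pi\propto\exp(-V)$ on $\R^d$, even
if we only ask for approximate stationarity? The notion of stationarity here is that of
Balasubramanian et al.~\cite{BCESZ}: the law $\mu$ of the output should have relative
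Fisher information $\FI(\mu\mmid\pi):=\E_\mu\norm{\nabla\log(\mu/\pi)}^2$ at most
$\eps^2$. For $1$-smooth $V$ and an initialization with $\KL(\mu_0\mmid\pi)\le K_0$, they
reached this goal in $O(dK_0/\eps^4)$ steps of averaged Langevin Monte Carlo. Chewi and
Wibisono~\cite{CW} have since obtained the rate $1/\eps^2$ with the proximal sampler.
See~\cite{CCRZ} for improved dimension dependence and~\cite{ZS25} for parallel algorithms.

The lower bounds are due to Chewi, Gerber, Lee, and Lu~\cite{CGLL}. Our subject is their
main theorem, which they call the second lower bound: there are universal $c,c'>0$ such
that, for $K_0=1$ and $\eps<\exp(-c'd)$, the number of queries must be at least of order
\begin{align}\label{eq:cgll}
  \Bigl(\frac{cd}{\log(1/\eps)}\Bigr)^{d/2}\,\frac1{\eps^{2d/(d+2)}}\,.
\end{align}
For $d=1$ they improve this to $1/(\eps\sqrt{\log(1/\eps)})$.

Their proof, the only one we know of, hides a single bump in a large ball. The two radii
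are defined implicitly and are estimated through asymptotics of $d$-dimensional
integrals. The Poincar\'e constant of the target is bounded using Bobkov's
theorem~\cite{Bob} and Holley--Stroock perturbation~\cite{HS}. An inequality of Guillin
et al.~\cite{GLWY} then converts Fisher information into total variation, and Fano's
inequality over a packing finishes the argument. The univariate improvement uses
Muckenhoupt's criterion as well.

\paragraph{Our contributions.}
We prove the following stronger statement without any of these tools.

\begin{theorem}[high-accuracy lower bound, informal]
For $K_0=1$, reaching $\FI(\mu\mmid\pi)\le\eps^2$ takes $\widetilde\Omega(1/\eps)$
queries if $d=1$, and $\widetilde\Omega(1/\eps^2)$ queries if $d\ge2$.
\end{theorem}

The precise version, Theorem~\ref{thm:main}, implies both~\eqref{eq:cgll} and the
univariate bound, including the logarithmic factors. The other lower bound
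of~\cite{CGLL} concerns large Fisher information and rests on the optimization lower
bound of Carmon et al.~\cite{CDHS}. We prove it directly, by a separate argument.

\begin{theorem}[low-accuracy lower bound, informal]
If $\sqrt{K_0\log K_0}\le d\ll K_0$, then reaching $\FI(\mu\mmid\pi)\le d$ takes
$\Omega(K_0/d)$ queries.
\end{theorem}

Three choices make the proof of the main theorem short.
\begin{itemize}
\item \textbf{Periodicity makes the analysis local.} We put a bump in every cell of a
randomly shifted lattice. It then suffices to compare each cell with its own bump. We
never need a Poincar\'e constant for the target, nor that the output is close to the
target in total variation.
\item \textbf{A slowly varying background drops out.} Our confining potential has
gradient at most $\eps$ everywhere, so one triangle inequality removes it from the Fisher
information. What remains is an inequality for Lebesgue measure. The average over the
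shift that hides the bumps also bounds the initial KL divergence, so no normalizing
constant is computed.
\item \textbf{Three coordinates suffice.} The argument reaches
$1/(\eps^2\log(1/\eps))$ in dimension three. The bumps can therefore ignore all further
coordinates, and no constant depends on $d$.
\end{itemize}

Several ingredients come from earlier work. Hiding a bump of radius about
$\sqrt{\log(1/\eps)}$ in a flat background, which also serves as the initialization, is
the strategy of~\cite{CGLL}. Hidden bumps were used for total variation lower bounds
in~\cite{LRG,HZ}. Comparing with a run on the unperturbed target, instead of using Fano's
inequality, is standard and appears in~\cite{HZ,ZS26}. Inequalities like our
Lemma~\ref{lem:dilation} are classical for domains with many small holes, as in the
``crushed ice'' problem of Rauch and Taylor~\cite{RT}. Our contribution is the periodic
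instance, which reduces the theorem to such an inequality.

\section{Notation and setting}\label{sec:setting}

\paragraph{Notation.}
The symbols $\gtrsim$ and $\asymp$ hide universal constants, and $\widetilde\Omega$,
$\widetilde O$ also hide logarithms. A measure and its density share a name. We call
$\pi\propto\exp(-V)$ \emph{$\beta$-log-smooth} if $V\in C^2(\R^d)$ and
$\norm{\nabla^2V}_\op\le\beta$. We use the Fisher information in its usual weak form,
\begin{align}\label{eq:fi}
  \FI(\mu\mmid\pi)=\int\norm{2\nabla\sqrt\mu+\sqrt\mu\,\nabla V}^2\,\D x\,,
\end{align}
which is $+\infty$ unless $\mu$ has a density with $\sqrt\mu\in H^1_{\rm loc}(\R^d)$.

\paragraph{Oracle model.}
The model is that of~\cite{CGLL}. A randomized, adaptive algorithm receives free samples
from some $\mu_0$ with $\KL(\mu_0\mmid\pi)\le K_0$. A query at $x$ returns
$(V(x),\nabla V(x))$, where the additive constant in $V$ is arbitrary. Let
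$\Comp(d,K_0,\eps)$ be the least $N$ such that some algorithm with $N$ queries has output
law $\mu$ satisfying $\FI(\mu\mmid\pi)\le\eps^2$ for every $1$-log-smooth $\pi$ and every
such $\mu_0$. For $\beta$-log-smooth targets, the change of variables
$x\mapsto\sqrt\beta\,x$ shows that the complexity is $\Comp(d,K_0,\eps/\sqrt\beta)$, so
we only treat $\beta=1$.

In each of our constructions, all targets share one initialization $\mu_0$. We call the
free samples, together with the internal randomness of the algorithm, the \emph{seed}.
The targets have the form $\pi\propto e^U\mu_0$ with $U$ bounded and non-negative, so
\begin{align}\label{eq:kl}
  \KL(\mu_0\mmid\pi)=\log\E_{\mu_0}e^U-\E_{\mu_0}U\le\log\E_{\mu_0}e^U\,.
\end{align}

\section{Periodic bumps and the high-accuracy lower bound}

\begin{theorem}[high-accuracy lower bound]\label{thm:main}
There is a universal $\eps_0\in(0,1/e]$ such that for all $d\ge1$ and
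$0<\eps\le\eps_0$, with $L:=\log(1/\eps)$,
\begin{align*}
  \Comp(d,1,\eps)\gtrsim
  \begin{cases}
    1/(\eps\sqrt L)\,, & d=1\,,\\
    1/(\eps^2L^3)\,, & d=2\,,\\
    1/(\eps^2L)\,, & d\ge3\,.
  \end{cases}
\end{align*}
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:main}.
\end{proof}

We outline the argument for $d=3$. Tile space by cubes of side about $mr$. On a cube of
side about $r$ at the center of each, multiply the background density by about $m^3$.
This is compatible with smoothness when $r\asymp\sqrt L$, and it changes the total mass
only by a constant factor. After a random shift, an algorithm needs about $m^3$ queries
to touch a bump. On the other hand, a distribution that mostly avoids the bumps has
Fisher information at least of order $1/(m^3r^2)$. We may therefore take
$m^3\asymp1/(\eps^2r^2)$.

The case $d=1$ is exactly the univariate theorem of~\cite{CGLL}. Their general theorem
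follows by comparing the two bounds.

\begin{corollary}[second lower bound of~\cite{CGLL}]
There are universal $c,c'>0$ such that for all $d\ge1$ and $0<\eps<\exp(-c'd)$, the
complexity $\Comp(d,1,\eps)$ is at least a universal constant times~\eqref{eq:cgll}.
\end{corollary}
\begin{proof}
Take $c=1/4$ and $c'=\log(1/\eps_0)\ge1$, so that $\eps<\eps_0$ and $d\le L$. If $d=1$,
then~\eqref{eq:cgll} is at most $1/(\eps\sqrt L)$. If $d=2$, it equals $1/(2\eps L)$,
which is at most $1/(\eps^2L^3)$ because $\eps L^2\le1$. If $d\ge3$, it is at most
$2^{-d}\,(d/L)\,\eps^{-2}\le1/(\eps^2L)$.
\end{proof}

We record two further consequences.
\begin{itemize}
\item In~\cite{CGLL}, the bound $1/\eps^{2-o(1)}$ requires a dimension that grows as
$\eps\to0$. Theorem~\ref{thm:main} gives it already in the plane. The exponent agrees
with that of the upper bound in~\cite[Corollary~1]{CW}, which uses $O(dK_0/\eps^2)$
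expected evaluations of $V$ and of a proximal map.
\item Our hard target satisfies $1/2\le\pi/\mu_0\le\eps^{-3}$. Hence the theorem also
holds under the promise $\sup\lvert\log(\pi/\mu_0)\rvert\le3L$. This recovers the lower
bound of~\cite{CGLL} for their stronger initialization oracle.
\end{itemize}

\section{Chained bumps and the low-accuracy lower bound}

\begin{theorem}[low-accuracy lower bound]\label{thm:low}
There is a universal $C\ge1$ such that if $d\le K_0/C$ and $d\ge\sqrt{K_0\log K_0}$, then
\begin{align*}
  \Comp(d,K_0,\sqrt d)\gtrsim K_0/d\,.
\end{align*}
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:low}.
\end{proof}

This contains the first lower bound of~\cite{CGLL}, which assumes
$K_0\ge\widetilde\Omega(d)$ and $d\ge\widetilde\Omega(K_0^{2/3})$. We keep their
observation that a sampler must find points where $\nabla V$ is small. We also keep the
chain principle of~\cite{CDHS}, under which each query reveals at most one hidden link.
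Each of our links is a random point in its own block of coordinates, so a ratio of
volumes replaces the analysis of a random rotation. Independent blocks joined by smooth
gates also appear in~\cite{ZS26}. Recent preprints give optimization lower bounds in far
lower dimension (see~\cite{GD7} and its references), and we make no claim that our range
of $d$ is the best available.

\section{Conclusion}

Both lower bounds of~\cite{CGLL} follow from explicit potentials, a union bound, and
elementary calculus. At high accuracy, working one cell at a time also gives the exponent
$2$ in every dimension $d\ge2$. We have not optimized the logarithms in
Theorem~\ref{thm:main}, and the theorem says nothing about how the complexity grows with
$K_0$. It would be interesting to know the joint dependence on $K_0$ and $\eps$ in fixed
dimension.

\appendix

\section{Proofs for the high-accuracy lower bound}\label{app:main}

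\subsection{Proof of Theorem~\ref{thm:main}}

Let $k:=\min(d,3)$ and $Q_s:=[-s,s]^k\times\R^{d-k}$. Fix a smooth function
$\phi:\R^d\to[0,1]$ of the first $k$ coordinates that equals $1$ on $Q_1$ and vanishes
outside $Q_2$. Since $k\le3$, we can take $\norm{\nabla^2\phi}_\op\le A$ for a universal
$A\ge1$. Set
\begin{align*}
  r:=\sqrt{6AL}\,,\qquad
  m:=\begin{cases}
    (8r\eps)^{-1}\,, & k=1\,,\\
    (8r\eps L)^{-1}\,, & k=2\,,\\
    (8r\eps)^{-2/3}\,, & k=3\,,
  \end{cases}
  \qquad H:=\frac12\,\Bigl(\frac m2\Bigr)^k\,.
\end{align*}
The theorem asserts that $\Comp(d,1,\eps)\gtrsim m^k$. For $\eps_0$ small enough, we have
$4\le m\le1/\eps$ and hence $1\le H\le\eps^{-3}$.

Let $\Lambda:=2mr\Z^k\times\{0\}\subset\R^d$. For a shift
$\omega\in[0,2mr)^k\times\{0\}$, define
\begin{align*}
  V_0(x):=\eps\sqrt{1+\norm x^2}\,,\qquad
  U_\omega(x):=(\log H)\sum_{v\in\omega+\Lambda}\phi\Bigl(\frac{x-v}r\Bigr)\,,\qquad
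  S_\omega:=\omega+\Lambda+Q_{2r}\,.
\end{align*}
The initialization is $\mu_0\propto\exp(-V_0)$. The target is
$\pi_\omega\propto\exp(-V_\omega)$, where $V_\omega:=V_0-U_\omega$. The summands have
disjoint supports. Thus $0\le U_\omega\le\log H$, with $U_\omega=\log H$ on
$\omega+\Lambda+Q_r$ and $U_\omega=0$ outside the closed set $S_\omega$. Moreover,
\begin{align*}
  \norm{\nabla V_0}\le\eps\,,\qquad
  \norm{\nabla^2V_0}_\op\le\eps\le\frac12\,,\qquad
  \norm{\nabla^2U_\omega}_\op\le\frac{3AL}{r^2}=\frac12\,,
\end{align*}
so $\mu_0$ and all $\pi_\omega$ are $1$-log-smooth. We need one more property, which is
proved in Appendix~\ref{app:mass}.

\begin{lemma}[mass on the bumps]\label{lem:mass}
If $\FI(\mu\mmid\pi_\omega)\le\eps^2$, then $\mu(S_\omega)\ge1/66$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take a successful algorithm with $N$ queries, and run it with potential $V_0$ and
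initialization $\mu_0$. Let $q(\omega)$ be the probability that a query or the output of
this run lies in $S_\omega$. If $\omega$ is uniformly random, any fixed point lies in
$S_\omega$ with probability $(2/m)^k=1/(2H)$. By Fubini's theorem and a union bound,
\begin{align*}
  \E_\omega\Bigl[\mu_0(S_\omega)+\frac{q(\omega)}{N+1}\Bigr]\le\frac1H\,.
\end{align*}
Fix a shift $\omega$ for which the bracket is at most $1/H$. Then
$\E_{\mu_0}e^{U_\omega}\le1+H\mu_0(S_\omega)\le2$. By~\eqref{eq:kl},
$\KL(\mu_0\mmid\pi_\omega)\le\log2<1$, so $\mu_0$ is a valid initialization for
$\pi_\omega$.

Now run the algorithm on $V_\omega$ with the same seed, and let $\mu$ be its output law.
The two oracles agree outside $S_\omega$, so the two runs coincide whenever the first one
avoids $S_\omega$. Together with Lemma~\ref{lem:mass}, this gives
\begin{align*}
  \frac1{66}\le\mu(S_\omega)\le q(\omega)\le\frac{N+1}H\,.
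\end{align*}
Hence $N\ge H/66-1\gtrsim m^k$, provided $\eps_0$ is small enough.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:mass}}\label{app:mass}

We compare a cell $Q_{mr}$ with its center $Q_r$ by shrinking one onto the other.

\begin{lemma}[dilation inequality]\label{lem:dilation}
Let $\kappa:=\sqrt k\,mr\int_{1/m}^1t^{-k/2}\,\D t$. Every $f\in H^1(\R^d)$ satisfies
\begin{align*}
  \norm f_{L^2(Q_{mr})}\le m^{k/2}\,\norm f_{L^2(Q_r)}
  +\kappa\,\norm{\nabla f}_{L^2(Q_{mr})}\,.
\end{align*}
\end{lemma}
\begin{proof}
By density, we may assume $f\in C_c^\infty(\R^d)$. For $(y,z)\in\R^k\times\R^{d-k}$,
\begin{align*}
  f(y,z)=f(y/m,z)+\int_{1/m}^1\langle y,(\nabla_yf)(ty,z)\rangle\,\D t\,.
\end{align*}
Take norms in $L^2(Q_{mr})$ and apply Minkowski's inequality. On $Q_{mr}$ we have
$\norm y\le\sqrt k\,mr$. For any $h$, the norm of $(y,z)\mapsto h(ty,z)$ equals
$t^{-k/2}\,\norm h_{L^2(Q_{tmr})}$, and $Q_{tmr}\subseteq Q_{mr}$. The claim follows.
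\end{proof}

For $k=1,2,3$, evaluating the integral bounds $\kappa$ by $2mr$, $\sqrt2\,mr\log m$, and
$2\sqrt3\,m^{3/2}r$, respectively. Since $\log m\le L$, our choice of $m$ gives
$\kappa\eps\le1/2$ in each case.

\begin{proof}[Proof of Lemma~\ref{lem:mass}]
Let $f:=e^{-U_\omega/2}\sqrt\mu$. Since $-\nabla U_\omega=\nabla V_\omega-\nabla V_0$,
\begin{align*}
  2\nabla f=e^{-U_\omega/2}\,
  \bigl[(2\nabla\sqrt\mu+\sqrt\mu\,\nabla V_\omega)-\sqrt\mu\,\nabla V_0\bigr]\,.
\end{align*}
Both terms in the bracket have $L^2(\R^d)$ norm at most $\eps$, the first
by~\eqref{eq:fi} and the second because $\norm{\nabla V_0}\le\eps$. As $U_\omega\ge0$, it
follows that $f\in H^1(\R^d)$ and $\norm{\nabla f}_{L^2(\R^d)}\le\eps$.

The cells $v+Q_{mr}$ with $v\in\omega+\Lambda$ tile $\R^d$. Apply
Lemma~\ref{lem:dilation} in each cell, square, and sum:
\begin{align*}
  \int_{\R^d}f^2\le2m^k\int_{\omega+\Lambda+Q_r}f^2+2\kappa^2\eps^2\,.
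\end{align*}
We have $f^2=\mu$ outside $S_\omega$, and $f^2=\mu/H$ on
$\omega+\Lambda+Q_r\subseteq S_\omega$. Also, $2m^k/H=2^{k+2}\le32$. Therefore
$1-\mu(S_\omega)\le32\,\mu(S_\omega)+1/2$, that is, $\mu(S_\omega)\ge1/66$.
\end{proof}

\section{Proofs for the low-accuracy lower bound}\label{app:low}

\subsection{Proof of Theorem~\ref{thm:low}}

Let $n,T\ge1$ be integers with $nT\le d$. Split the first $nT$ coordinates of $x\in\R^d$
into blocks $x_1,\dots,x_T\in\R^n$. Fix a smooth non-increasing $\psi:\R\to[0,1]$ that
equals $1$ on $(-\infty,1/16]$ and $0$ on $[1/4,\infty)$. On $\R^n$, define a gate
$a(y):=\psi(\norm y^2)$ and a bump $g(y):=10\exp(-\norm y^2/2)$. Given
$\theta_1,\dots,\theta_T$ in the unit ball of $\R^n$, write $y_i:=x_i-\theta_i$ and
$y_0:=0$, and set
\begin{align}\label{eq:chain}
  F_\theta(x):=\frac{\norm x^2}2-\sum_{i=1}^Ta(y_{i-1})\,g(y_i)\,.
\end{align}
The next two lemmas are proved in Appendix~\ref{app:aux}. The second
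is~\cite[Lemma~16]{CELSZ}, whose proof we include for completeness.

\begin{lemma}[chain construction]\label{lem:chain}
There is a universal $\ell\ge1$ with $\norm{\nabla^2F_\theta}_\op\le\ell$. Moreover,
$\norm{\nabla F_\theta(x)}\ge1$ whenever $\norm{x_T-\theta_T}>1/4$.
\end{lemma}

\begin{lemma}[Fisher information controls the gradient]\label{lem:grad}
If $\pi\propto\exp(-V)$ is $1$-log-smooth, then
$\E_\mu\norm{\nabla V}^2\le\FI(\mu\mmid\pi)+2d$ for every probability measure $\mu$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
Put $C:=90\ell$, $T:=\lfloor K_0/(Cd)\rfloor\ge1$, and $n:=\lceil\log_2(2T^2)\rceil$.
Since $K_0\ge\max(T,90)$, we have $n\le4\log K_0$, so
$nT\le4K_0\log K_0/(Cd)\le d$. With $\sigma:=3\ell\sqrt d$, define
\begin{align*}
  V_\theta(x):=\frac{\sigma^2}\ell\,F_\theta(x/\sigma)\,,\qquad
  \pi_\theta\propto\exp(-V_\theta)\,,\qquad \mu_0:=\mathcal N(0,\ell I_d)\,.
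\end{align*}
Then $\pi_\theta$ is $1$-log-smooth, and $\pi_\theta\propto e^U\mu_0$ with
$0\le U\le10T\sigma^2/\ell=CdT\le K_0$. By~\eqref{eq:kl}, $\mu_0$ is a valid
initialization.

Suppose that an algorithm succeeds with $T-1$ queries. Draw the $\theta_i$ uniformly from
the unit ball, independently of each other and of the seed. Consider a simulated run in
which the $t$-th query $X^t$ is answered with the sum in~\eqref{eq:chain} truncated to
$i\le t$, and call its output $X^T$. Each $X^t$ is a function of the seed and
$\theta_1,\dots,\theta_{t-1}$. For $i\ge t$, comparing volumes therefore gives
$\Prob\{\norm{X_i^t/\sigma-\theta_i}\le1/2\}\le2^{-n}$. With probability at least
$1-T^22^{-n}\ge1/2$, we thus have
\begin{align*}
  \norm{X_i^t/\sigma-\theta_i}>1/2\qquad\text{for all }1\le t\le i\le T\,.
\end{align*}
On this event, the gate of every term omitted at time $t$ vanishes near $X^t/\sigma$. All
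simulated answers are then correct, so $X^T$ is also the output of the true run.
Moreover, $\norm{\nabla V_\theta(X^T)}\ge\sigma/\ell=3\sqrt d$ by Lemma~\ref{lem:chain}.

Hence the true output law $\mu_\theta$ satisfies
$\E_\theta\E_{\mu_\theta}\norm{\nabla V_\theta}^2\ge9d/2$. But
$\FI(\mu_\theta\mmid\pi_\theta)\le d$ for every $\theta$, so Lemma~\ref{lem:grad} bounds
the same quantity by $3d$. This contradiction shows that
$\Comp(d,K_0,\sqrt d)\ge T\ge K_0/(2Cd)$.
\end{proof}

\subsection{Proofs of the auxiliary lemmas}\label{app:aux}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
A function $h(\norm y^2)$ has gradient $2h'y$ and Hessian $2h'I+4h''yy^{\mathsf T}$. So
$a$, $g$, and their first two derivatives are bounded in norm independently of $n$, and
each summand of~\eqref{eq:chain} has Hessian norm at most a universal $B$. Summands whose
indices have the same parity involve disjoint blocks. Thus $\ell=1+2B$ works.

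For the second claim, let $j\ge1$ be the first index with $s:=\norm{y_j}>1/4$. Then
$a(y_{j-1})=1$, and
\begin{align*}
  \nabla_{x_j}F_\theta(x)=\theta_j+\bigl(1+g(y_j)+\lambda\bigr)\,y_j\,,
\end{align*}
where $\lambda=-2\psi'(s^2)\,g(y_{j+1})\ge0$ if $j<T$, and $\lambda=0$ if $j=T$. This
vector has norm at least $s+10se^{-s^2/2}-1$. If $s\ge2$, that is at least $1$. On
$[1/4,2]$, the unimodal function $se^{-s^2/2}$ exceeds $1/5$ at both endpoints, hence
throughout, and the same bound follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:grad}]
For compactly supported $v\in H^1(\R^d)$, integration by parts and $\Delta V\le d$ give
\begin{align*}
  \int\norm{2\nabla v+v\,\nabla V}^2
  =\int\bigl(4\,\norm{\nabla v}^2+v^2\,\norm{\nabla V}^2-2v^2\,\Delta V\bigr)
  \ge\int v^2\,\norm{\nabla V}^2-2d\int v^2\,.
\end{align*}
Assume that the Fisher information is finite. Take $v=\chi(\cdot/R)\sqrt\mu$, where
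$\chi:\R^d\to[0,1]$ is $1$-Lipschitz, compactly supported, and equal to $1$ near the
origin. By~\eqref{eq:fi}, the left side is at most $(\sqrt{\FI(\mu\mmid\pi)}+2/R)^2$.
Since $\int v^2\le1$, Fatou's lemma gives the claim as $R\to\infty$.
\end{proof}

\end{document}
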